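# Attention Regression at Any Temperature: from $n^2$ Entries to $\widetilde O(n)$ Entries via a Row-Sum Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models are built from attention layers, and Gao, Song and Xie proposed fitting one such layer as a model problem for in-context learning. Given $A_1,A_2\in\mathbb R^{n\times d}$ and a row-stochastic target $B\in\mathbb R^{n\times n}$, the problem is

$$\mathrm{OPT}:=\inf_X\|D(X)^{-1}\exp(A_1XA_2^\top)-B\|_F,\qquad D(X):=\mathrm{diag}(\exp(A_1XA_2^\top)\mathbf 1_n).$$

We determine, up to logarithmic factors, how many of the $n^2$ entries of $B$ a constant-factor approximation must read.

- Error $(1+\epsilon)\mathrm{OPT}+\delta$ is achieved from $\widetilde O(nd^2/\epsilon^2+nd/\delta)$ entries, with no assumption on the tokens or on the size of $X$.
- Error $O(\mathrm{OPT})+\delta$ requires $\Omega(\min\{n^2,\ nd^2+nd/\delta\})$ entries.

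The main tool samples the rows of a residual $B-P$ according to their squared norms, using only nonnegativity and the row sums of $B$. It also gives a nearly linear time algorithm, with the same form of guarantee, for low-rank approximation of every stochastic matrix. A variant gives a polynomial-time algorithm for the cross entropy loss.

## 1 Introduction

Transformers [VSP+17] can learn a task from a small number of labels placed in their context [GTLV22]. To study this ability for the attention map itself, Gao, Song and Xie [GSX23] extended softmax regression [DLS23, LSX+23] to a matrix problem. They showed that updating the weights or the tokens acts like a shift of the target, with Lipschitz constant $\exp(O(R^2+\log n))$ under a norm bound $R$. Their analysis concerns one update. It leaves open how many labels are needed to solve the problem, and whether that number must grow with $R$. We answer both questions.

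**Attention regression.** Call $B$ *stochastic* if $B\ge0$ entrywise and $B\mathbf 1_n=\mathbf 1_n$. Every attention matrix is stochastic, and so is every matrix of one-hot labels.

**Definition 1.1** (Normalized version [GSX23]). For $A_1,A_2\in\mathbb R^{n\times d}$ and a stochastic $B\in\mathbb R^{n\times n}$, let

$$f(X):=D(X)^{-1}\exp(A_1XA_2^\top),\qquad \mathrm{OPT}:=\inf_{X\in\mathbb R^{d\times d}}\|f(X)-B\|_F .$$

An algorithm knows $A_1,A_2$ and reads adaptively chosen entries of $B$.

**What the tensor trick can save.** The identity $\mathrm{vec}(A_1XA_2^\top)=(A_1\otimes A_2)\mathrm{vec}(X)$ gives a regression with $d^2$ unknowns and $n^2$ labels. Without the softmax, $\widetilde O(d^2/\epsilon)$ labels chosen by leverage scores suffice [DJS+19].

This argument fails at low temperature, that is, for large $X$. A head can then single out any one entry, so no entry can be dismissed in advance. Single softmax regression already has to read $\Omega(n)$ of its $n$ labels: put the keys on a circle and take a one-hot target. This suggests that the matrix problem needs $\Omega(n^2)$ labels. We show that about the square root of that number is enough.

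**Using the normalization.** Mass hidden in one entry of a stochastic row is missing from the rest of the row, where sampling can notice it. For the Frobenius norm this observation is not sufficient. Mass $\rho$ contributes $\rho^2$ to the squared error when it sits in one entry, but only $\rho^2/n$ when it is spread out, and we cannot afford to read every row in which mass has moved. We give a test whose cost on a row adapts to the unknown squared error of that row. Summed over the rows, the cost is nearly linear.

## 2 Our Results

Throughout, $n\ge2$, $\epsilon\in(0,1]$ and $\delta\in(0,1/5]$. The notation $\widetilde O$ hides polylogarithmic factors in $n$ and the displayed parameters. It hides no dependence on the magnitudes of $A_1$, $A_2$ or $X$.

### 2.1 Normalized Version

**Theorem 2.1** (Upper bound). *Suppose that*

- *$A_1,A_2\in\mathbb R^{n\times d}$ are arbitrary;*
- *$B$ is an arbitrary stochastic matrix.*

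*Then a randomized algorithm reads $\widetilde O(nd^2/\epsilon^2+nd/\delta)$ entries of $B$ and, with probability at least $9/10$, returns $\widehat X$ with*

$$\|f(\widehat X)-B\|_F\le(1+\epsilon)\,\mathrm{OPT}+\delta .$$

The term $\delta$ is a total over all $n$ rows, whereas $1\le\|B\|_F\le\sqrt n$. If $\mathrm{OPT}\ge1/d$, taking $\delta=\epsilon/(5d)$ gives a purely relative error from $\widetilde O(nd^2/\epsilon^2)$ entries.

**Theorem 2.2** (Lower bound). *Suppose that*

- *$C\ge1$ is a constant;*
- *$d\ge6$, and $n$ is sufficiently large in terms of $C$.*

*Then there are $A_1,A_2$ with the following property. Any algorithm that, for every stochastic $B$, returns with probability at least $2/3$ a matrix $\widehat B$ with $\|\widehat B-B\|_F\le C\cdot\mathrm{OPT}+\delta$ must read $\Omega(\min\{n^2,\ nd^2+nd/\delta\})$ entries.*

The output $\widehat B$ need not be an attention matrix. The two bounds match in $n$, $d$ and $\delta$. We do not claim that the dependence on $\epsilon$ is optimal.

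Theorem 2.1 bounds the number of entries read. Its running time is polynomial for fixed $d$ but exponential in $d^2$. The problem contains the training of a sigmoid neuron, which is NP-hard [Sim02]. The next two algorithms are efficient in all parameters.

### 2.2 Cross Entropy Version

Let $\mathcal L(X):=\sum_i\mathrm{KL}(B_i\,\|\,f(X)_i)$, where the subscript denotes a row. Up to an additive constant, this is the usual cross entropy.

**Theorem 2.3.** *Suppose that*

- *$R\ge1$ and $\|A_{1,i}\|_2\|A_{2,j}\|_2\le R$ for all $i,j$;*
- *$B$ is stochastic.*

*Then an algorithm reads $\widetilde O(nd^2R^4(\epsilon^{-2}+\delta^{-2}))$ entries, runs in time $\mathrm{poly}(n,d,R,1/\epsilon,1/\delta)$, and with probability at least $9/10$ returns $\widehat X$ with*

$$\mathcal L(\widehat X)^{1/2}\le(1+\epsilon)\min_{\|X\|_F\le R}\mathcal L(X)^{1/2}+\delta .$$

### 2.3 Low-Rank Version

**Theorem 2.4.** *Suppose that*

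- *$B$ is stochastic, and reading an entry takes unit time;*
- *$[B]_k$ is a best rank-$k$ approximation of $B$.*

*Then an algorithm runs in time $\widetilde O(n\cdot\mathrm{poly}(k/\epsilon)/\delta)$ and, with probability at least $9/10$, returns a factored matrix $P$ of rank at most $k$ with*

$$\|B-P\|_F\le(1+\epsilon)\|B-[B]_k\|_F+\delta .$$

*For $k\ge3$, this guarantee requires reading $\Omega(\min\{n^2,n/\delta\})$ entries.*

For example, given $A_1X$, $A_2$ and $D(X)$, an entry of $f(X)$ costs $O(d)$ time. So once the normalizers are known, a near-optimal low-rank approximation of an attention matrix takes nearly linear time at any temperature.

**Roadmap.** Section 3 reviews earlier work and Section 4 lists standard facts. Section 5 presents the row-sum test. Section 6 turns it into a sampler and gives an error reduction scheme. Sections 7, 8, 9 and 10 prove the four theorems in order.

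## 3 Related Work

**In-context learning.** In-context learning has been compared with gradient descent for linear regression [ONR+23], softmax regression [LSX+23, GSX23] and logistic regression [ZC26]. The work [BSHK26] learns an attention head by evaluating it on inputs chosen by the learner. In our setting the tokens are fixed, and the target need not come from any head.

**Active regression.** Linear regression admits relative error from a number of labels independent of the data size [CP19, DJS+19]. For an entrywise Lipschitz link, [GMH23, GTX+24, LT25] obtain similar bounds with an additive error that scales with the norm of the optimal logits. That norm is unbounded here, and the softmax is not entrywise. We know of no earlier $o(n^2)$ bound for the guarantee of Theorem 2.1.

**Fast attention and low-rank approximation.** In logarithmic dimension, attention can be approximated in almost linear time when its entries are small. Under SETH this fails for large entries [AS23], even at coarse accuracy [HAP+26]. Sublinear low-rank approximation is known for positive semidefinite matrices [MW17] and distance matrices [BW18, IVWW19]. For general matrices, an additive guarantee is known when length-squared sampling is supplied [FKV04]. Theorem 2.4 needs only entry access to a stochastic matrix.

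**Ideas that we borrow.** Using total mass to test a distribution in $\ell_1$ from evaluation queries appears in [RS09, CR14]. Random thresholds come from precision sampling [AKO11]. Estimating inner products by length-squared sampling and medians is as in [Tan19], and the span argument in Section 10 follows [FKV04, DRVW06]. The main new ingredient is the adaptive $\ell_2$ test of Section 5.

## 4 Preliminary

### 4.1 Notations

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For a matrix $M$, $M_i$ is its $i$-th row and $M_{*,j}$ is its $j$-th column. The operations $\exp$, $\ln$, $\sqrt{\cdot}$ and $\circ$ act entrywise, as do inequalities between matrices. Time counts real arithmetic operations, including $\exp$ and $\ln$, and the SVD of an $n\times r$ matrix costs $O(nr^2)$.

### 4.2 Facts

**Fact 4.1** (Bernstein). *Let $Y_j$ be independent, with $|Y_j-\mathbb EY_j|\le M$ and total variance at most $V$. Then $\sum_jY_j$ deviates from its mean by at least $t$ in a given direction with probability at most $\exp(-t^2/(2V+2Mt/3))$.*

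**Fact 4.2.** *For $x\in\mathbb R$, $c>0$ and probability vectors $b,p$:*

- *Part 1. $(x-c)_+\le x^2/(4c)$.*
- *Part 2. $|x|\le(2+|x|)\,|e^{x/2}-1|$.*
- *Part 3. $\|\sqrt b-\sqrt p\|_2^2\le\mathrm{KL}(b\|p)$.*

**Fact 4.3.** *Let $u$ be the minimum of $g$ independent uniform variables on $(0,1)$, and let $x\ge0$. Then*

$$\mathbb E[u^{-1/2}]\le3\sqrt g,\qquad \mathbb E[\min\{n,x/u\}]\le1+gx\ln(gn).$$

*Proof.* The density of $u$ is at most $g$. Split the first integral at $1/g$ and the second at $1/(gn)$. ∎

**Fact 4.4** (Arrangements [Ede87]). *Any $N$ affine functions on $\mathbb R^m$ have at most $(2N+1)^m$ sign patterns. For fixed $m$, one point of each pattern can be found in time $\mathrm{poly}(N)$.*

**Fact 4.5** (Well-conditioned basis [DDH+09]). *Given a basis of a $k$-dimensional subspace of $\mathbb R^n$, one can compute in time $\widetilde O(n\,\mathrm{poly}(k))$ a basis $Y\in\mathbb R^{n\times k}$ with $\sum_j\|Y_j\|_1\le\mathrm{poly}(k)$ and $\|z\|_\infty\le\|Yz\|_1$ for all $z$.*

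## 5 The Row-Sum Test

Section 5.1 defines the test. Section 5.2 shows that it rarely misses a large residual, and Section 5.3 bounds its cost.

### 5.1 Definition

**Definition 5.1.** The input consists of

- entry access to a probability vector $b\in\mathbb R^n$;
- known vectors $p,w\in\mathbb R^n$ with $w\ge0$ and $p\le w$;
- parameters $\rho>0$ and $\Lambda\ge1$.

Let $r:=b-p$. Its sum $\sigma:=1-\sum_jp_j$ is known. For $m=1,2,4,\dots$, run the following *level* with fresh randomness.

1. If $m\ge n$, read all of $b$ and stop.
2. Put each $j$ in a set $J$ independently with probability $q_j:=\min\{1,\ m/n+\Lambda w_j/\rho\}$. Read $b_j$ for $j\in J$.
3. Let $y_j:=r_j$ if $q_j=1$, and $y_j:=\min\{r_j,\ \rho q_j/\Lambda\}$ otherwise. Compute
$$\widehat s:=\sum_{j\in J}y_j/q_j,\qquad \widehat v:=\sum_{j\in J}y_j^2/q_j^2 .$$
4. If $\widehat v\le\rho^2/(8\Lambda)$ and $\sigma-\widehat s\le\rho/4$, return SMALL and stop.

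At a fixed level $m<n$, the means of the two estimates are $s:=\sum_jy_j$ and $v:=\sum_jy_j^2/q_j$. Also $\mathrm{Var}(\widehat s)\le v$.

### 5.2 Soundness

**Lemma 5.2.** *If $\|r\|_2\ge\rho$, the test returns SMALL with probability at most $ne^{-\Lambda/40}$.*

*Proof.* Fix a level $m<n$. Only coordinates with $q_j<1$ contribute randomness. For these,

$$r_j\ge-p_j\ge-w_j\ge-\rho q_j/\Lambda,$$

where the first step uses $b_j\ge0$, the second uses $p\le w$, and the last uses the definition of $q_j$. Hence $|y_j|/q_j\le\rho/\Lambda$.

*Case 1: $v>\rho^2/(4\Lambda)$.* Returning SMALL requires $\widehat v<v/2$. The random summands of $\widehat v$ lie in $[0,M]$ with $M=\rho^2/\Lambda^2$, and their total variance is at most $Mv$. By Fact 4.1, the probability is at most $\exp(-3v/(28M))\le e^{-\Lambda/40}$.

*Case 2: $v\le\rho^2/(4\Lambda)$.* Now $\|y\|_2\le\sqrt v\le\rho/2$, so

$$\sigma-s=\|r-y\|_1\ge\|r-y\|_2\ge\rho/2,$$

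where the first step uses $r\ge y$ and the last is the triangle inequality. Returning SMALL therefore requires $\widehat s-s\ge\rho/4$. By Fact 4.1 with $M=\rho/\Lambda$ and $V=\rho^2/(4\Lambda)$, this has probability at most $e^{-3\Lambda/32}$.

A union bound over the at most $n$ levels finishes the proof. ∎

### 5.3 Cost

**Lemma 5.3.** *For every $r$, the expected number of reads is*

$$O\Big(1+\min\Big\{n,\ \frac{\Lambda n\|r\|_2^2}{\rho^2}\Big\}+\frac{\Lambda\|w\|_1\log n}{\rho}\Big).$$

*Proof.* Let $m^*:=100\Lambda n\|r\|_2^2/\rho^2$, and consider a level with $m^*\le m<n$. Since $q_j\ge m/n$ and $|y_j|\le|r_j|$,

$$v\le\frac{n\|r\|_2^2}{m}\le\frac{\rho^2}{100\Lambda}.$$

By Part 1 of Fact 4.2,

$$\sigma-s=\sum_{j:\,q_j<1}\Big(r_j-\frac{\rho q_j}{\Lambda}\Big)_+\le\frac{\Lambda n\|r\|_2^2}{4\rho m}\le\frac{\rho}{400}.$$

Markov's inequality gives $\Pr[\widehat v>\rho^2/(8\Lambda)]\le0.08$. Chebyshev's inequality gives $\Pr[s-\widehat s>\rho/5]\le1/4$. So the test continues past this level with probability at most $1/3$.

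Since $m$ doubles at each level, the sum of $m$ over the executed levels has expectation $O(1+m^*)$. This sum is also always at most $4n$. There are $O(\log n)$ levels, and level $m$ reads at most $m+\Lambda\|w\|_1/\rho$ entries in expectation. ∎

## 6 Residual Sampling and Error Reduction

Section 6.1 samples the rows of a residual with exactly the desired probabilities. Section 6.2 gives the outer loop shared by our three algorithms.

### 6.1 Residual Sampling

**Lemma 6.1.** *Suppose that*

- *$B$ is stochastic, $P$ is a known matrix, and $E:=B-P$;*
- *$W\ge0$ is known, $P\le W$, and $\|W_i\|_1\le\kappa\|P_i\|_1$ for all $i$, where $\kappa\ge1$;*
- *$\theta>0$, $\beta\in(0,1)$, $g$ is a positive integer, and $\pi_i:=\min\{1,\|E_i\|_2^2/\theta^2\}$.*

*Then there are random sets $S_1,\dots,S_g\subseteq[n]$ such that the events $\{i\in S_l\}$ are independent and have probabilities $\pi_i$. An algorithm outputs these sets, together with the corresponding rows of $B$, with probability at least $1-\beta$. It always outputs subsets of them. Up to factors polylogarithmic in $ng/\beta$, its expected number of reads is at most*

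$$\kappa n\Big(1+\frac{g\|E\|_F^2}{\theta^2}+\frac{\sqrt g}{\theta}\Big).$$

*Proof.* Draw independent uniform $u_{i,l}\in(0,1)$ and define

$$S_l:=\{i:\ \|E_i\|_2^2\ge\theta^2u_{i,l}\}.$$

These sets have the required law. Run the test once on each row $i$, with

$$(b,p,w)=(B_i,P_i,W_i),\qquad \rho_i=\theta\sqrt{\min_lu_{i,l}},\qquad \Lambda=40\ln(n^2/\beta).$$

A row belongs to some $S_l$ exactly when $\|E_i\|_2\ge\rho_i$. By Lemma 5.2, all such rows are read in full with probability at least $1-\beta$. For a row read in full, membership in every $S_l$ is decided exactly.

By Lemma 5.3 and Fact 4.3, row $i$ costs

$$\widetilde O\big(1+gn\|E_i\|_2^2/\theta^2+\sqrt g\,\|W_i\|_1/\theta\big)$$

reads in expectation. Moreover,

$$\sum_i\|W_i\|_1\le\kappa\sum_i\big(1+\sqrt n\|E_i\|_2\big)\le\kappa n(1+\|E\|_F),$$

where the first step uses $P_i=B_i-E_i$ and the second is the Cauchy–Schwarz inequality. Sum over $i$ and use $\sqrt g\|E\|_F/\theta\le1+g\|E\|_F^2/\theta^2$. ∎

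### 6.2 Error Reduction

In the next lemma, cost may mean reads or time. The algorithm does not need to know $e^*$ or to evaluate $e$.

**Lemma 6.2.** *Let $T:=\lceil\log_2(2n/\delta)\rceil$ and $e^*\ge0$. Suppose that*

- *each candidate $P$ has an error $e(P)\ge0$, and a known candidate $P_0$ has $e(P_0)\le n$;*
- *a procedure $\mathrm{Step}(P,\tau)$ returns a candidate $P'$ that, with probability at least $1-1/(20T)$, satisfies*
$$e(P')\le\max\{e^*+\tau+\epsilon\,e(P)/4,\ \ e(P)/2\};\tag{1}$$
- *its expected cost is at most a known number $Q$ whenever*
$$e(P)\le16\tau/\epsilon\quad\text{and}\quad\tau\ge\delta/4.\tag{2}$$

*Then at cost $20TQ$ one obtains, with probability at least $9/10$, an output of $\mathrm{Step}$ with error at most $(1+\epsilon)e^*+\delta$.*

*Proof.* Let $\tau_t:=2^{-t}n$ and $P_t:=\mathrm{Step}(P_{t-1},\tau_t)$ for $t\in[T]$. Stop if the cost would exceed $20TQ$, and return the last completed $P_t$.

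We analyze the run without the budget. Let $\mathcal G_t$ be the event that the first $t$ calls satisfy (1). Induction using (1) and $\tau_{t-1}=2\tau_t$ shows that, on $\mathcal G_t$,

$$e(P_t)\le(1+\epsilon/2)e^*+2\tau_t.\tag{3}$$

Let $t^*\le T$ be the first $t\ge1$ with $2\tau_t\le\epsilon e^*/2+\delta$. The first call satisfies (2). For $2\le t\le t^*$ we have $4\tau_t>\epsilon e^*/2+\delta$, so $\tau_t>\delta/4$ and $e^*<8\tau_t/\epsilon$. On $\mathcal G_{t-1}$, Eq. (3) then gives

$$e(P_{t-1})\le12\tau_t/\epsilon+4\tau_t\le16\tau_t/\epsilon.$$

Hence $\mathbb E\sum_{t\le t^*}\mathrm{cost}_t\,\mathbf 1_{\mathcal G_{t-1}}\le TQ$. By Markov's inequality and a union bound, with probability at least $9/10$ the event $\mathcal G_T$ holds and call $t^*$ finishes within the budget. The returned index is then at least $t^*$, and (3) gives the claim. ∎

## 7 Regression for Normalized Version

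Section 7.1 replaces the set of all attention matrices by a finite family. Section 7.2 solves regression over any finite family, and Section 7.3 combines the two.

### 7.1 A Cover Independent of the Temperature

**Lemma 7.1.** *For any $A_1,A_2$ and $\eta\in(0,1)$, there is a set $\mathcal H$ of $(n/\eta)^{O(d^2)}$ matrices of the form $f(X)$ such that every $f(X')$ is within Frobenius distance $\eta$ of $\mathcal H$.*

*Proof.* Let $M:=\lceil2n^{3/2}/\eta\rceil$ and $z_{ij}:=(A_1XA_2^\top)_{ij}$. Consider the $n^3M$ affine functions of $X$ given by

$$z_{ij}-z_{il}-\ln(t/M),\qquad i,j,l\in[n],\ t\in[M].$$

Choose one $X$ for each sign pattern. Fact 4.4 bounds their number.

Let $X,X'$ have the same pattern, and fix a row $i$. The functions with $t=M$ show that the two rows of logits have a common maximizer $l$. Put $u_j:=e^{z_{ij}-z_{il}}\in(0,1]$, and define $u'$ from $X'$ in the same way. The pattern determines $\lfloor Mu_j\rfloor$, so $|u_j-u'_j|\le1/M$. Since $\|u\|_1\ge1$,

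$$\|f(X)_i-f(X')_i\|_1=\Big\|\frac{u}{\|u\|_1}-\frac{u'}{\|u'\|_1}\Big\|_1\le\frac{2\|u-u'\|_1}{\|u\|_1}\le\frac{2n}{M}.$$

Therefore $\|f(X)-f(X')\|_F\le2n^{3/2}/M\le\eta$. ∎

### 7.2 Finite Families

**Lemma 7.2.** *Suppose that*

- *$B$ is stochastic;*
- *$\mathcal H\subset\mathbb R^{n\times n}$ is a known nonempty finite family, and $K:=\ln(2|\mathcal H|)$.*

*Then $\widetilde O(nK/\epsilon^2+n\sqrt K/\delta)$ reads suffice to find, with probability at least $9/10$, a matrix $H\in\mathcal H$ with*

$$\|H-B\|_F\le(1+\epsilon)\min_{H'\in\mathcal H}\|H'-B\|_F+\delta.$$

*Proof.* We apply Lemma 6.2 with $e(P)=\|P-B\|_F$, $P_0=0$ and $e^*=e(H^*)$, where $H^*$ is a minimizer in $\mathcal H$.

Given $(P,\tau)$, run Lemma 6.1 with $W=|P|$, $\theta=\tau/8$ and $\beta=1/(40T)$. Take $g$ to be the least odd integer above $8\ln(|\mathcal H|^2/\beta)$. For $H,H'\in\mathcal H$, define

$$\Delta(H,H'):=e(H)^2-e(H')^2=\|H-P\|_F^2-\|H'-P\|_F^2-2\langle H-H',E\rangle .$$

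Only the inner product is unknown. The variables

$$Y_l:=\sum_{i\in S_l}\langle H_i-H'_i,E_i\rangle/\pi_i,\qquad l\in[g],$$

are independent unbiased estimates of it. By the Cauchy–Schwarz inequality,

$$\mathrm{Var}(Y_l)\le\sum_{i:\,0<\pi_i<1}\|H_i-H_i'\|_2^2\,\|E_i\|_2^2/\pi_i\le\theta^2\|H-H'\|_F^2 .$$

By the inequalities of Chebyshev and Hoeffding, their median errs by more than $2\theta\|H-H'\|_F$ with probability at most $e^{-g/8}$. So, with probability at least $1-2\beta$, we obtain estimates satisfying

$$|\widehat\Delta(H,H')-\Delta(H,H')|\le4\theta\|H-H'\|_F\quad\text{for all }H,H'\in\mathcal H.$$

The step returns any $H$ such that $\widehat\Delta(H,H')\le4\theta\|H-H'\|_F$ for every $H'$, or an arbitrary $H$ if there is none. On the above event $H^*$ qualifies, and the returned $H$ satisfies

$$e(H)^2-(e^*)^2\le8\theta\|H-H^*\|_F\le\tau\,(e(H)+e^*).$$

Thus $e(H)\le e^*+\tau$, which gives (1). Under (2), Lemma 6.1 bounds the expected number of reads by $\widetilde O(ng/\epsilon^2+n\sqrt g/\delta)$. ∎

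The lemma applies equally to masked, multi-head or deep models whose weights are described by $O(K)$ bits.

### 7.3 Main Result

*Proof of Theorem 2.1.* Take $\mathcal H$ from Lemma 7.1 with $\eta=\delta/4$, so that $K=O(d^2\log(n/\delta))$. Apply Lemma 7.2 with $\delta/2$ in place of $\delta$. The error is at most

$$(1+\epsilon)(\mathrm{OPT}+\delta/4)+\delta/2\le(1+\epsilon)\mathrm{OPT}+\delta.\qquad∎$$

## 8 Lower Bound

Section 8.1 constructs random targets with $\Theta(\min\{d^2,n\})$ hidden spikes that one head can fit simultaneously. Section 8.2 bounds the cost of finding them, and Section 8.3 chooses the parameters.

### 8.1 The Hard Instances

**Definition 8.1.** Let $h:=\lfloor\min\{d/6,\sqrt{n/8}\}\rfloor$ and $N:=2h^2$.

- **Groups.** Partition the rows into $I_1,\dots,I_{2h}$, each of size at least $n/(4h)\ge2h$. Take disjoint column groups $J_1,\dots,J_{2h}$, each of size $\lfloor n/(4h)\rfloor\ge n/(8h)$. The remaining columns form $J_0$, of size $n_0\ge n/2$.
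- **Tokens.** For $a\in[2h]$, let $A_{1,i}=\mathbf e_a\otimes(1,i,i^2)$ for $i\in I_a$, and $A_{2,j}=\mathbf e_a\otimes(1,j,j^2)$ for $j\in J_a$. Here $\mathbf e_a$ is a standard basis vector of $\mathbb R^{2h}$. Let $A_{2,j}=0$ for $j\in J_0$. Pad all tokens with zeros to dimension $d$.
- **Items.** Fix an integer $t\in[8,n_0]$ and put $\rho:=t/n_0$. An item consists of a row $i$, a column $j\notin J_0$, and a set $Z\subseteq J_0$ of size $t$. Each row group receives $h$ items, chosen uniformly subject to using distinct rows and distinct column groups within that row group.
- **Target.** Start with every row uniform on $J_0$. For each item, set the entries of row $i$ in $Z$ to zero and put $B_{ij}=\rho$. We call $(i,j)$ a *spike*.

The resulting $B$ is stochastic.

**Lemma 8.2.** *Every such target has $\mathrm{OPT}\le\rho\sqrt{N/t}$.*

*Proof.* Each block $I_a\times J_{a'}$ with $a'\ge1$ has its own $3\times3$ block of $X$. Its logits can therefore be any polynomial of degree at most two in each index. The block contains at most one spike.

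If it contains $(i,j)$, give position $(i',j')$ the logit $c-\lambda((i'-i)^2+(j'-j)^2)$. Otherwise use the constant $-\lambda$. Choose $c$ with $e^c/(e^c+n_0)=\rho$ and let $\lambda\to\infty$. If $\rho=1$, let $c\to\infty$ afterwards.

In the limit, rows without a spike agree with $B$. A row with a spike has mass $\rho$ there and spreads the rest uniformly over $J_0$. Its squared error is

$$\frac{t(1-\rho)^2+(n_0-t)\rho^2}{n_0^2}=\frac{\rho(1-\rho)}{n_0}\le\frac{\rho^2}{t}.\qquad∎$$

### 8.2 Finding the Spikes

**Lemma 8.3.** *Suppose that*

- *$n\ge1200$ and $B$ is drawn as in Definition 8.1;*
- *an algorithm makes at most $Q$ reads and, with probability at least $2/3$, returns $\widehat B$ with $\|\widehat B-B\|_F\le0.3\rho\sqrt N$.*

*Then $Q=\Omega(Nn+n/\rho)$.*

*Proof.* On success, at most $0.36N$ entries have error $\rho/2$ or more. So at most $2N$ positions outside the columns $J_0$ have $\widehat B_{ij}\ge\rho/2$, and they include at least $N/2$ spikes. Let the algorithm finish by reading up to $2N$ such positions. It now makes at most $Q':=Q+2N$ reads, and it reads at least $N/3$ spikes in expectation.

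We bound this expectation in two ways. Both bounds hold for every fixed value of the algorithm's randomness.

*Finding the column.* Fix an item, and condition on everything except its column. The column is uniform among at least $n/8$ choices, and the answers do not depend on it until the spike is read. So the spike is among the first $q$ reads in its row with probability at most $8q/n$. At most $Q'/q$ rows receive more than $q$ reads. Thus

$$N/3\le Q'/q+8Nq/n.$$

Taking $q=\lfloor n/48\rfloor$ gives $Q'\ge Nq/6=\Omega(Nn)$. In particular $Q'\ge4N$, so $Q\ge Q'/2$.

*Finding the row.* Fix an item of $I_a$ and condition on all other items. Compare the real run with the run on the target from which this item is deleted. The two runs make the same reads up to and including the first read of an entry changed by the item.

The item's row is uniform among at least $n/(8h)$ choices. Given the row, a fixed column is changed with probability at most $\max\{\rho,8/n\}=\rho$. So the spike is among the first $q$ reads in $I_a$ with probability at most $8h\rho q/n$. At most $Q'/q$ groups receive more than $q$ reads, and each has $h$ items. Thus

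$$N/3\le hQ'/q+8Nh\rho q/n.$$

Take $q=\lfloor n/(48h\rho)\rfloor$, which is positive because $n/h\ge\sqrt{8n}\ge48$. This gives $Q'\ge hq/3=\Omega(n/\rho)$. ∎

### 8.3 Main Result

*Proof of Theorem 2.2.* Take $t:=\lceil\max\{100C^2,\ 5\delta n_0/\sqrt N\}\rceil$, which is at most $n_0$ for large $n$. By Lemma 8.2,

$$C\cdot\mathrm{OPT}+\delta\le0.1\rho\sqrt N+0.2\rho\sqrt N,$$

so Lemma 8.3 applies. Since $\rho=O(C^2/n+\delta/h)$, we get

$$Q=\Omega\big(nh^2+\min\{n^2/C^2,\ nh/\delta\}\big).$$

The theorem follows from $h=\Theta(\min\{d,\sqrt n\})$. ∎

**Remark 8.4** (The row sums are needed). Use the tokens with $h=1$. Start with all rows uniform on $J_0$, and add $1/2$ to one random entry outside those columns, with no compensation. The target is nonnegative, and the construction of Lemma 8.2 gives $\mathrm{OPT}\le1/(2\sqrt{n_0})$. Any output with error below $1/4$ identifies the changed entry. So without known row sums, the guarantee of Theorem 2.1 requires $\Omega(n^2)$ reads.

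## 9 Regression for Cross Entropy Version

Section 9.1 gives a row test in Hellinger distance. Section 9.2 uses it to build a shifted target, on which each step solves a convex problem.

### 9.1 A Hellinger Test

**Lemma 9.1.** *Suppose that*

- *$b$ is a probability vector with entry access, and $p>0$ is a known probability vector;*
- *$h:=\|\sqrt b-\sqrt p\|_2^2$, $\rho>0$ and $\Lambda\ge1$.*

*Then there is a test that either reads all of $b$ or returns SMALL. If $h\ge\rho^2$, it returns SMALL with probability at most $e^{-\Lambda/40}$. Its expected number of reads is $O(1+\min\{n,(nh+\Lambda)/\rho^2\})$.*

*Proof.* Let $m:=\lceil\Lambda/\rho^2\rceil$. If $m\ge n$, read $b$. Otherwise, for $j\sim p$ put $Y:=\sqrt{b_j/p_j}$ and $U:=1-\min\{Y,2\}$. Average $m$ independent copies of $U$. Return SMALL if the average is at most $\rho^2/4$, and read $b$ otherwise.

We have $\mathbb E(Y-1)^2=h$. Because $b$ sums to one, $\mathbb E(1-Y)=h/2$. Part 1 of Fact 4.2 gives $(Y-2)_+\le(Y-1)^2/4$. Hence

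$$h/2\le\mathbb EU\le3h/4,\qquad\mathbb EU^2\le h,\qquad|U|\le1.$$

If $h\ge\rho^2$, returning SMALL requires the average to fall at least $h/4$ below its mean. By Fact 4.1, this has probability at most $e^{-3mh/112}\le e^{-\Lambda/40}$.

If $h\le\rho^2/6$, Chebyshev's inequality bounds the probability of reading $b$ by $64h/(m\rho^4)\le64h/\rho^2$. For larger $h$, the bound $64h/\rho^2$ holds trivially. This gives the cost. ∎

### 9.2 Main Result

*Proof of Theorem 2.3.* The candidates are the matrices $X$ with $\|X\|_F\le R$. Their logits are bounded in absolute value by $L:=R^2$. Apply Lemma 6.2 with $e(X):=\mathcal L(X)^{1/2}$ and $e^*:=e(X^*)$, where $X^*$ is a minimizer. The initial candidate is $0$, and $e(0)\le\sqrt{n\ln n}\le n$.

**The step.** Given $(X,\tau)$, put

$$P:=f(X),\quad E:=B-P,\quad \beta:=\frac1{40T},\quad \theta:=\frac{\tau\sqrt\beta}{80Ld}.$$

Let $h_i:=\|\sqrt{B_i}-\sqrt{P_i}\|_2^2$ and $\pi_i:=\min\{1,h_i/\theta^2\}$. Draw independent uniform $u_i\in(0,1)$, and let $S:=\{i:h_i\ge\theta^2u_i\}$. Lemma 9.1 with $\rho_i=\theta\sqrt{u_i}$ and $\Lambda=40\ln(n/\beta)$ finds $S$ and its rows with probability at least $1-\beta$.

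Define the shifted target $\widetilde B_i:=P_i+E_i/\pi_i$ for $i\in S$, and $\widetilde B_i:=P_i$ otherwise. Return a candidate $X'$ that minimizes

$$Y\mapsto\sum_i\ln D(Y)_{ii}-\langle\widetilde B,A_1YA_2^\top\rangle\tag{4}$$

to within $\tau^2/16$. This function is convex and $nR^2$-smooth, so projected gradient descent takes polynomial time.

**Cost.** Part 3 of Fact 4.2 gives $\sum_ih_i\le e(X)^2$. By Fact 4.3, the expected number of reads is $\widetilde O(n+n(e(X)^2+1)/\theta^2)$. Under (2), this is $\widetilde O(nd^2L^2(\epsilon^{-2}+\delta^{-2}))$.

**Error.** Up to a constant, (4) equals $\mathcal L(Y)-\langle\xi,Y\rangle$, where $\xi:=A_1^\top(\widetilde B-B)A_2$. View $\xi$ as a centered random vector in $\mathbb R^{d^2}$ with covariance $\Gamma$. It lies in the range of $\Gamma$ almost surely, and $\mathbb E\langle\xi,\Gamma^\dagger\xi\rangle\le d^2$. So with probability at least $1-\beta$,

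$$\langle\xi,Y\rangle^2\le(d^2/\beta)\langle Y,\Gamma Y\rangle\quad\text{for all }Y.\tag{5}$$

Let $\Phi$ differ from $A_1YA_2^\top$ by a constant in each row. Then

$$\langle Y,\Gamma Y\rangle\le\sum_{i:\,0<\pi_i<1}\frac{\langle E_i,\Phi_i\rangle^2}{\pi_i}\le\theta^2\|(\sqrt B+\sqrt P)\circ\Phi\|_F^2,\tag{6}$$

where the first step uses independence and $E\mathbf 1_n=0$. The second applies the Cauchy–Schwarz inequality to $E=(\sqrt B-\sqrt P)\circ(\sqrt B+\sqrt P)$.

Take $Y=X'-X^*$ and $\Phi=\ln f(X')-\ln f(X^*)$, so that $|\Phi_{ij}|\le4L$. Write $e:=e(X)$ and $e':=e(X')$. Parts 2 and 3 of Fact 4.2 give

$$\|\sqrt{f(X^*)}\circ\Phi\|_F\le6L\,\|\sqrt{f(X')}-\sqrt{f(X^*)}\|_F\le6L(e'+e^*).$$

Replacing $\sqrt{f(X^*)}$ by $\sqrt B$ adds at most $4Le^*$ to the left side. Replacing $\sqrt B$ by $\sqrt P$ adds at most a further $4Le$. Hence

$$\|(\sqrt B+\sqrt P)\circ\Phi\|_F\le20L(e'+e^*+e).$$

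Combining this with (5), (6) and the choice of $\theta$,

$$(e')^2-(e^*)^2\le\langle\xi,X'-X^*\rangle+\frac{\tau^2}{16}\le\frac\tau4(e'+e^*+e)+\frac{\tau^2}{16}.$$

If $e'\le\tau/4$ or $e'\le e/2$, then (1) holds. Otherwise the right side is at most $\tau(e'+e^*)$, so $e'\le e^*+\tau$ and (1) holds again. Lemma 6.2 completes the proof. ∎

## 10 Regression for Low-Rank Version

Section 10.1 implements one step in nearly linear time. Section 10.2 concludes.

### 10.1 One Step

**Lemma 10.1.** *Suppose that*

- *$B$ is stochastic, $e(P):=\|B-P\|_F$ and $e^*:=\|B-[B]_k\|_F$;*
- *$P$ is a factored matrix of rank at most $k$, and $\tau>0$.*

*Then one can compute a factored $P'$ of rank at most $k$ that satisfies (1) with probability at least $1-1/(20T)$. Under (2), the expected time is $\widetilde O(n\,\mathrm{poly}(k/\epsilon)/\delta)$.*

*Proof.* Let $E:=B-P$, $\beta:=1/(60T)$ and $\theta:=\tau\sqrt{\beta/k}$.

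**Sampling rows.** Apply Fact 4.5 to the row space of $P$, and write $P_i^\top=Yz_i$. Put $W_{ij}:=\|z_i\|_\infty\|Y_j\|_1$, with $W=0$ if $P=0$. Then $|P|\le W$ and $\|W_i\|_1\le\mathrm{poly}(k)\|P_i\|_1$. Run Lemma 6.1 with $g=1$ to obtain a set $S$.

Let $V\in\mathbb R^{n\times r}$ be an orthonormal basis for the span of the rows of $P$ and the rows $B_i$ with $i\in S$. Then $r\le k+|S|$. Put $\Pi:=VV^\top$.

**The span contains a good solution.** Let $U$ hold the top $k$ left singular vectors of $B$. Let $\widetilde E_i:=E_i/\pi_i$ for $i\in S$, and $\widetilde E_i:=0$ otherwise. The matrix $Z:=UU^\top(P+\widetilde E)$ has rank at most $k$ and satisfies $Z\Pi=Z$. By orthogonality,

$$\|B-Z\|_F^2=(e^*)^2+\|U^\top(E-\widetilde E)\|_F^2.$$

The last term has expectation at most $\theta^2\sum_i\|U_i\|_2^2=\beta\tau^2$. So $\|B-Z\|_F\le e^*+\tau$ with probability at least $1-\beta$.

**Sampling columns.** If $r=0$, return $P'=0$, which equals $Z$. Otherwise draw $m:=\lceil64r/(\epsilon^2\beta)\rceil$ independent columns $j_1,\dots,j_m$ with probabilities $\nu_j:=\|V_j\|_2^2/r$, and read them. Set

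$$G:=P+\frac1m\sum_{l=1}^m\frac{E_{*,j_l}V_{j_l}}{\nu_{j_l}}\,V^\top,\qquad F:=G-B\Pi,\qquad P':=[G]_k.$$

Since $P\Pi=P$, we have $\mathbb EF=0$ and $\mathbb E\|F\|_F^2\le r\|E\|_F^2/m$. Thus $\|F\|_F\le\epsilon\,e(P)/8$ with probability at least $1-\beta$.

For every $M$ with $M\Pi=M$,

$$\|B+F-M\|_F^2=\|B(I-\Pi)\|_F^2+\|G-M\|_F^2.$$

Hence $\|B+F-P'\|_F\le\|B+F-Z\|_F$. By the triangle inequality,

$$e(P')\le\|B-Z\|_F+2\|F\|_F\le e^*+\tau+\epsilon\,e(P)/4.$$

Including the sampler, the failure probability is at most $3\beta$.

**Time.** An entry of $P$ costs $O(k)$, and all row sums of $P$ cost $O(nk)$. Sort the columns once by decreasing $\|Y_j\|_1$. In every level of every test, $q_j$ is nonincreasing in this order.

To draw $J$, split the sorted positions into blocks $[2^a,2^{a+1})$. In each block, propose positions by geometric jumps at the rate $q_{2^a}$, and keep a proposed $j$ with probability $q_j/q_{2^a}$. Since $\sum_a2^aq_{2^a}\le2\sum_jq_j$, this takes expected time $O(\log n+\sum_jq_j)$. By Lemma 6.1 and (2), sampling the rows therefore takes expected time $\widetilde O(n\,\mathrm{poly}(k/\epsilon)/\delta)$.

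Computing $V$, the $n\times r$ matrix $GV$, and its SVD takes time $O(n(r+k)(m+k))$. Under (2), $|S|$ is a sum of independent indicators with mean $\widetilde O(k/\epsilon^2)$. So $\mathbb E r^2=\widetilde O(k^2/\epsilon^4)$, and the time bound follows. ∎

### 10.2 Main Result

*Proof of Theorem 2.4.* The algorithm is Lemma 6.2 with $P_0=0$ and the step of Lemma 10.1, where cost means time.

For the lower bound, use Definition 8.1 with $h=1$ and $t=\lceil\max\{8,5\delta n_0/\sqrt2\}\rceil$. The target has at most three distinct rows, so $[B]_k=B$ for $k\ge3$. The required error is then $\delta\le0.2\rho\sqrt N$. Lemma 8.3 gives $\Omega(n/\rho)=\Omega(\min\{n^2,n/\delta\})$ reads. ∎

## References

[AKO11] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.

[AS23] J. Alman, Z. Song. Fast attention requires bounded entries. NeurIPS 2023.

[BSHK26] S. Bhattamishra, K. Shah, M. Hahn, V. Kanade. Provably learning attention with queries. arXiv:2601.16873.

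[BW18] A. Bakshi, D. Woodruff. Sublinear time low-rank approximation of distance matrices. NeurIPS 2018.

[CP19] X. Chen, E. Price. Active regression via linear-sample sparsification. COLT 2019.

[CR14] C. Canonne, R. Rubinfeld. Testing probability distributions underlying aggregated data. ICALP 2014.

[DDH+09] A. Dasgupta, P. Drineas, B. Harb, R. Kumar, M. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. SIAM J. Comput., 2009.

[DJS+19] H. Diao, R. Jayaram, Z. Song, W. Sun, D. Woodruff. Optimal sketching for Kronecker product regression and low rank approximation. NeurIPS 2019.

[DLS23] Y. Deng, Z. Li, Z. Song. Attention scheme inspired softmax regression. arXiv, 2023.

[DRVW06] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. SODA 2006.

[Ede87] H. Edelsbrunner. *Algorithms in Combinatorial Geometry*. Springer, 1987.

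[FKV04] A. Frieze, R. Kannan, S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. J. ACM, 2004.

[GMH23] A. Gajjar, C. Musco, C. Hegde. Active learning for single neuron models with Lipschitz non-linearities. AISTATS 2023.

[GSX23] Y. Gao, Z. Song, S. Xie. In-context learning for attention scheme: from single softmax regression to multiple softmax regression via a tensor trick. arXiv, July 2023.

[GTLV22] S. Garg, D. Tsipras, P. Liang, G. Valiant. What can transformers learn in-context? A case study of simple function classes. NeurIPS 2022.

[GTX+24] A. Gajjar, W. M. Tai, X. Xu, C. Hegde, C. Musco, Y. Li. Agnostic active learning of single index models with linear sample complexity. COLT 2024.

[HAP+26] L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261.

[IVWW19] P. Indyk, A. Vakilian, T. Wagner, D. Woodruff. Sample-optimal low-rank approximation of distance matrices. COLT 2019.

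[LSX+23] S. Li, Z. Song, Y. Xia, T. Yu, T. Zhou. The closeness of in-context learning and weight shifting for softmax regression. arXiv, 2023.

[LT25] Y. Li, W. M. Tai. Near-optimal active regression of single-index models. ICLR 2025.

[MW17] C. Musco, D. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. FOCS 2017.

[ONR+23] J. von Oswald et al. Transformers learn in-context by gradient descent. ICML 2023.

[RS09] R. Rubinfeld, R. Servedio. Testing monotone high-dimensional distributions. Random Structures & Algorithms, 2009.

[Sim02] J. Šíma. Training a single sigmoidal neuron is hard. Neural Computation, 2002.

[Tan19] E. Tang. A quantum-inspired classical algorithm for recommendation systems. STOC 2019.

[VSP+17] A. Vaswani et al. Attention is all you need. NeurIPS 2017.

[ZC26] C. Zhang, Y. Cao. Transformers efficiently perform in-context logistic regression via normalized gradient descent. arXiv:2605.06609.
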